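\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{propA}{Property A}
\newtheorem*{propD}{Property D}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cW}{\mathcal W}
\newcommand{\cC}{\mathcal C}
\newcommand{\be}{\mathbf e}
\newcommand{\bv}{\mathbf v}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\arctanh}{arctanh}

\title{Arbitrarily Weak Epistasis Collapses Diversity in Large\\ Random Pairwise Games between Evenly Matched Species}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can competition between two sexual haploid species keep a constant fraction of a long genome polymorphic? We answer this question for the Red Queen dynamics of a random game. Each species has $n$ genes, the payoff is a Gaussian polynomial of degree two, and the interactions within a species (epistasis) have the same strength $\sigma$ in both species. The initial allele frequencies are i.i.d.\ and independent of the game.

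Without epistasis, with high probability the entropy per gene stays above a positive constant forever. Our main result is that any fixed amount of epistasis reverses this conclusion. For every $\sigma>0$ and $\varepsilon>0$ there is a $T$, independent of $n$, such that on each fixed time interval of length $T$ the average entropy per gene is at most $\varepsilon$, with probability tending to one as $n\to\infty$. Sufficiently rare mutation does not prevent this collapse.

For $\sigma<1$ these games typically have no pure Nash equilibrium, and the collapse occurs exactly when their duality gap is positive. This criterion does not extend to all games. Answering a question of Rabani, Schulman and Sinclair, we give a game with no duality gap and no pure equilibrium in which the entropy is not bounded away from zero.
\end{abstract}

\section{Introduction}

Under weak selection, the genes of a sexual haploid species behave like players who run multiplicative weight updates in a coordination game~\cite{CLPV}. If fitnesses are constant, the generic outcome is a monoculture~\cite{MPP}. Piliouras and Schulman~\cite{PS} proposed that a competing species could supply the missing diversity, and proved that it does so when each species has two phenotypes. Rabani, Schulman and Sinclair~\cite{RSS} studied the general model, which they named the \emph{Red Queen dynamics}.

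We use the following form of the model. Species $A$ and $B$ have genotypes $x,y\in\{\pm1\}^n$ and fitnesses $u(x,y)$ and $-u(x,y)$. Genes are independent within each population, so the state is the vector $z=(z^A,z^B)\in[-1,1]^N$ of mean allele values, where $N=2n$. Allele $+1$ of gene $i$ has frequency $p_i=(1+z_i)/2$. Extend $u$ multilinearly, and let $F_i=\partial u/\partial z_i$ for the genes of $A$ and $F_i=-\partial u/\partial z_i$ for those of $B$. Then
\begin{equation}\label{eq:dyn}
\dot z_i=(1-z_i^2)F_i(z)-2\mu z_i .
\end{equation}
The model of~\cite{RSS} is the case $\mu=0$. We also allow symmetric mutation at rate $\mu\ge0$. Diversity is measured by the total entropy $\sum_iH(p_i)$, where $H(p)=-p\log p-(1-p)\log(1-p)$. The strongest of the three properties considered in~\cite{RSS} is the following.

\begin{propA}
Every trajectory starting in $(-1,1)^N$ satisfies $\liminf_{t\to\infty}\sum_iH(p_i(t))>0$.
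\end{propA}

It is shown in~\cite{RSS} that Property~A fails in a specific game with $n=2$ and no pure Nash equilibrium. It is also shown there that, whenever there is no pure equilibrium, the total entropy exceeds a positive constant for an infinite amount of time. That paper asks for natural conditions implying Property~A. Its candidate is the vanishing of the \emph{duality gap}~\cite{SV},
\[
\min_{z^B}\max_{z^A}u-\max_{z^A}\min_{z^B}u .
\]

These results leave open whether loss of diversity is typical. They also say little about its amount, since one polymorphic gene suffices to make the total entropy positive. To explain variation across a genome one needs to bound the \emph{entropy per gene},
\[
\cH(t)=\frac1N\sum_{i=1}^NH(p_i(t)),
\]
independently of $n$. We study this quantity in a random game with pairwise interactions:
\begin{equation}\label{eq:game}
u(x,y)=h^A\cdot x-h^B\cdot y+x^{\top}My+\frac\sigma2\bigl(x^{\top}J_Ax-y^{\top}J_By\bigr).
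\end{equation}
The additive effects $h=(h^A,h^B)$ have $\mathcal N(0,\lambda^2)$ entries, where $\lambda>0$ is fixed throughout. The matrix $M$ couples the two species and has $\mathcal N(0,1/n)$ entries. The matrices $J_A,J_B$ are symmetric, with zero diagonal and $\mathcal N(0,1/n)$ entries above it. All these variables are independent. The parameter $\sigma\ge0$ is the strength of \emph{epistasis}. The species are \emph{evenly matched}, in that they have the same $n$, $\lambda$ and $\sigma$.

Write $\alpha_i=\arctanh z_i$. We draw the initial values $\alpha_i(0)$ i.i.d., independently of the game, from a fixed distribution $\nu$ with finite second moment. For example, all frequencies may start at $1/2$. ``With high probability'' (w.h.p.) means with probability tending to one as $n\to\infty$, all other parameters being fixed. The genome-wide analogue of Property~A is then:

\begin{propD}
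There is an $\varepsilon>0$, independent of $n$, such that w.h.p.\ $\cH(t)\ge\varepsilon$ for all $t\ge0$.
\end{propD}

Work in statistical physics suggests that such a property should be fragile. A random community with exactly antisymmetric interactions retains about half of its types~\cite{CT}. Pearce, Agarwala and Fisher~\cite{PAF} argued, from simulations and mean-field calculations, that departures from antisymmetry lead to growing fluctuations and extinctions. Closest to our setting, Arnoulx de Pirey and Bunin~\cite{AB} used physics methods to solve a system like~\eqref{eq:dyn} with independent interaction coefficients. They found that the fraction of variables away from the boundary decays as $1/t$. Their model corresponds to $\sigma=1$ here. At that value the influence of a gene on itself through the other genes cancels, and its log-odds is driven by a Gaussian process. For $\sigma<1$ there is instead a restoring feedback with long memory, and no such solution is available.

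Our main result shows that this feedback never suffices, however small $\sigma>0$ is.

\begin{theorem}\label{thm:main}
Consider the dynamics~\eqref{eq:dyn} in the random game~\eqref{eq:game}, with initial state drawn as above.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $\sigma=0$, then Property~D holds, with the same $\varepsilon$ for all $\mu\ge0$.
\item If $\sigma>0$, then for every $\varepsilon>0$ there are $T,\mu_0>0$, depending only on $\sigma,\lambda,\varepsilon$, such that for each fixed $t_0\ge0$ and $\mu\in[0,\mu_0]$, w.h.p.
\[
\frac1T\int_{t_0}^{t_0+T}\cH(t)\,dt\le\varepsilon .
\]
\item If $\sigma\ge1$ and $\mu=0$, then for each fixed $t>0$, w.h.p.\ $\cH(t)\le1/(\lambda t)$.
\end{enumerate}
In particular, for $\mu=0$, Property~D holds if and only if $\sigma=0$.
\end{theorem}

The principal contribution is part~(ii) for $0<\sigma<1$. In this range the collapse is not caused by convergence to a pure equilibrium, as the next theorem shows. Here and below, $\|\cdot\|$ is the normalized norm $\|z\|^2=N^{-1}\sum_iz_i^2$, and a \emph{corner} is a point of $\{\pm1\}^N$.

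\begin{theorem}\label{thm:eq}
Let $0\le\sigma<1$ and $\mu=0$. There are constants $c>0$ and $K>1$ such that w.h.p.\ the game~\eqref{eq:game} has the following properties.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item It has no pure Nash equilibrium.
\item Its duality gap is zero if $\sigma=0$ and positive if $\sigma>0$.
\item For every interior trajectory and every $t\ge1+\|\alpha(0)\|$, the trajectory does not stay within distance $c$ of a single corner throughout $[t,Kt]$.
\end{enumerate}
\end{theorem}

Thus, among these random games with $\sigma<1$ and no mutation, the condition suggested in~\cite{RSS} exactly identifies those that maintain genome-wide diversity. For arbitrary games, however, it does not imply even Property~A.

\begin{theorem}\label{thm:gap}
There is a game with four genes per species, no duality gap and no pure Nash equilibrium, in which (for $\mu=0$) $\liminf_{t\to\infty}\sum_iH(p_i(t))=0$ for a set of interior initial states of positive measure.
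\end{theorem}

\medskip\noindent
{\bf Interpretation of Results:} In the random games~\eqref{eq:game}, competition by itself sustains a constant amount of entropy per gene only when there is no epistasis. With weak epistasis the populations behave much as in the example of~\cite{RSS}. They keep evolving, but at most times almost every gene is almost fixed. The time needed to reach this regime does not grow with the genome. Theorem~\ref{thm:main}(ii) takes $n\to\infty$ before $t_0\to\infty$ and bounds the entropy per gene, so it is consistent with the recurrence of positive total entropy proved in~\cite{RSS}.

\medskip\noindent
{\bf Organization of the Paper:} Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:main}, \ref{sec:eq} and~\ref{sec:gap} prove the three theorems in order. Section~\ref{sec:disc} discusses the hypotheses and lists open questions.

\section{Preliminaries}\label{sec:prelim}

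For vectors in $\R^N$ we write $\avg_ix_i=N^{-1}\sum_ix_i$ and $\langle x,y\rangle=\avg_ix_iy_i$. For a matrix, $\|\cdot\|$ is the operator norm. For a random variable it is the $L^2$ norm. We put $a^-=\max\{-a,0\}$.

In the game~\eqref{eq:game} the selection vector is affine:
\[
F(z)=Wz+h,\qquad W=\begin{pmatrix}\sigma J_A&M\\-M^{\top}&\sigma J_B\end{pmatrix}.
\]
With $S=\operatorname{diag}(I_n,-I_n)$ we have $W^\top=SWS$. In the coordinates $\alpha$, the dynamics and the entropy are
\begin{equation}\label{eq:alpha}
\dot\alpha_i=F_i(z)-\mu\sinh2\alpha_i,\qquad
\cH=\avg_i\psi(\alpha_i),\qquad \psi(a)=\log(2\cosh a)-a\tanh a .
\end{equation}
The function $\psi$ is even and Lipschitz, decreases from $\log2$ to $0$ on $[0,\infty)$, and has $\int_\R\psi=\pi^2/6$.

The norms of $M,J_A,J_B$ tend to $2$ in probability. Hence w.h.p.
\begin{equation}\label{eq:norm}
\|W\|+\|h\|\le\Lambda:=3+2\sigma+\lambda ,
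\end{equation}
and then $\|F(z)\|\le\Lambda$ on the whole cube. We use this bound without further comment.

Nash equilibria are those of the game whose $N$ players are the genes. They exist by Nash's theorem. They are the states $z^*$ such that $(z_i-z_i^*)F_i(z^*)\le0$ for all $i$ and all $z_i\in[-1,1]$.

Finally, set
\[
\kappa=\sqrt{1+\sigma^2},\qquad \tau=\frac{\sigma^2-1}{\sigma^2+1}.
\]
Note that $|\tau|<1$ exactly when $\sigma>0$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\subsection{Outline of the analysis}

Part~(i) combines a count of approximate pure equilibria with the classical cross-entropy potential for zero-sum games~\cite{AL}. It is proved in Section~\ref{sec:zero}.

For part~(ii), average $z$ and $F$ over a time interval of suitably chosen length. A gene whose average selection is far from zero is nearly fixed during that interval (Section~\ref{sec:window}). So if a fraction $\phi$ of the genes is polymorphic, the average state nearly solves a square linear system. The selection on these genes must vanish, and their frequencies are the only free variables.

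We show that the dynamics cannot solve such a system. For large $n$, an adjustment of the state of size $s$ changes the selection in two ways (Section~\ref{sec:tower}). It adds fresh Gaussian noise, whose norm on the polymorphic genes is $\kappa s\sqrt\phi$. It also adds a feedback term. If the adjustment is confined to the polymorphic genes, the feedback has norm at most $|\tau|\kappa s\sqrt\phi$. Cancellation therefore requires $\phi\le\tau^2\phi$, which forces $\phi=0$. Section~\ref{sec:static} makes this precise by magnifying the last small adjustment. The inequality is a rigorous counterpart of the stability criterion of Opper and Diederich~\cite{OD} for random replicators. It needs no assumption that the dynamics converges or becomes stationary.

\subsection{The dynamics without epistasis}\label{sec:zero}

The following first moment bound is in the spirit of fixed point counts for asymmetric spin glasses~\cite{GRY}.

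\begin{lemma}\label{lem:corner}
Let $0\le\sigma<1$. There are $c_0,c_1>0$ such that w.h.p.\ every corner $x$ and every Nash equilibrium $z^*$ satisfy
\[
\avg_i\,(x_iF_i(x))^-\ge c_0,\qquad \avg_i\,(1-|z_i^*|)\ge c_1 .
\]
\end{lemma}

\begin{proof}
Let $n\ge2$ and fix $x$. Put $Y_i=x_iF_i(x)/s$, where $s^2=\lambda^2+1+\sigma^2(1-2/n)$. The centered Gaussian vector $Y$ has covariance
\[
I-\frac{1-\sigma^2}{s^2N}\,\one\one^\top+\frac{1+\sigma^2}{s^2N}\,(S\one)(S\one)^\top .
\]
The eigenvalue along $S\one$ lies in $[1,3]$. The eigenvalue along $\one$ lies in $[\lambda^2/(1+\lambda^2),\,1-a]$, where $a=(1-\sigma^2)/(\lambda^2+2)>0$. So the density of $Y$ relative to the standard Gaussian measure is at most
\[
C\exp\Bigl(-\frac{aN}2\langle\one,Y\rangle^2+\frac N3\langle S\one,Y\rangle^2\Bigr)
\le Ce^{Nt^2/(2a)}\,\E_\xi\exp\sum_i(-t+\xi S_{ii})Y_i .
\]
Here $C$ depends only on $\lambda$, the number $t>0$ is arbitrary, and $\xi\sim\mathcal N(0,2/(3N))$.

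For $\delta>0$, the indicator of $\{\avg_iY_i^-\le\delta^2\}$ is at most $\exp(N\delta-\sum_iY_i^-/\delta)$. Let $m(b)=\E\exp(b\gamma-\gamma^-/\delta)$, with $\gamma$ standard Gaussian. Then $(\log m)''$ is the variance of a density that is a log-concave multiple of the standard Gaussian density. Such a variance is at most $1$~\cite{BL}. Hence $m(-t+\xi)\,m(-t-\xi)\le m(-t)^2e^{\xi^2}$. Since $\E e^{n\xi^2}=\sqrt3$,
\[
\Pr\bigl[\avg_iY_i^-\le\delta^2\bigr]\le\sqrt3\,C\,\bigl(e^{\delta+t^2/(2a)}\,m(-t)\bigr)^N .
\]
As $\delta\to0$, $m(-t)$ tends to $\E[e^{-t\gamma};\gamma\ge0]=\frac12-t/\sqrt{2\pi}+O(t^2)$. Choosing first $t$ and then $\delta$ small makes the quantity in parentheses less than $\frac12$. A union bound over the $2^N$ corners gives the first claim, with $c_0=\delta^2$.

Now let $x$ be a corner nearest to $z^*$. Then $x_iF_i(z^*)\ge0$ for all $i$, so $c_0\le\|F(x)-F(z^*)\|\le\Lambda\|x-z^*\|$. Therefore $\avg_i(1-|z_i^*|)\ge\|x-z^*\|^2\ge c_0^2/\Lambda^2$.
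\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Fix a Nash equilibrium $z^*$, with allele frequencies $p_i^*$. Let $V=\avg_iV_i$, where
\[
V_i=-p_i^*\log p_i-(1-p_i^*)\log(1-p_i)=\log(2\cosh\alpha_i)-z_i^*\alpha_i .
\]
Differentiating gives
\begin{equation}\label{eq:V}
\dot V=\langle z-z^*,F(z)\rangle+\mu\avg_i\Bigl(2-\frac{p_i^*}{p_i}-\frac{1-p_i^*}{1-p_i}\Bigr).
\end{equation}
As $W$ is antisymmetric, the first term equals $\langle z-z^*,F(z^*)\rangle\le0$. The second is at most $\mu(1-V)$, because $1/p\ge1-\log p$. Thus $V(t)\le\max\{1,V(0)\}$ for all $t$. Since $V_i\le\log2+2|\alpha_i|$, w.h.p.\ this is at most a constant $L$ depending only on $\nu$.

On the other hand $V_i\ge(1-|z_i^*|)|\alpha_i|$. So at any time, the genes with $|\alpha_i|>2L/c_1$ contribute at most $c_1/2$ to $\avg_i(1-|z_i^*|)$. By Lemma~\ref{lem:corner}, the other genes form a fraction at least $c_1/2$ of all genes. Hence $\cH(t)\ge\frac{c_1}2\psi(2L/c_1)$.
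\end{proof}

\subsection{The limit of a long genome}\label{sec:tower}

A \emph{tower} of height $k$ consists of the following.
\begin{itemize}
\item Independent random variables $\alpha_*\sim\nu$, $h_*\sim\mathcal N(0,\lambda^2)$ and $\gamma_1,\dots,\gamma_k\sim\mathcal N(0,1)$. Let $\cF_j$ be the $\sigma$-field generated by $\alpha_*,h_*,\gamma_1,\dots,\gamma_j$.
\item Random variables $e_1,\dots,e_k$, orthonormal in $L^2$, with $e_j$ measurable with respect to $\cF_{j-1}$.
\end{itemize}
For $v$ in the span of the $e_j$, define
\begin{equation}\label{eq:W}
\cW v=\kappa\sum_j\E[ve_j]\,\gamma_j+\kappa\tau\sum_j\E[v\gamma_j]\,e_j .
\end{equation}
These two sums are the noise and the feedback of the outline. We have $\|\cW v\|\le2\kappa\|v\|$, and extending the tower does not change $\cW v$.

Say that a finite list of random vectors in $\R^N$ \emph{converges} to a list of random variables if, within each species separately, the joint empirical distribution of their coordinates converges to the joint law of those variables. Convergence is meant in the $2$-Wasserstein distance, in probability. It is preserved by coordinatewise Lipschitz maps, by errors of norm $o(1)$ in probability, and by adjoining independent standard Gaussian vectors. If $(\mathbf x,\mathbf y)$ converges to $(x,y)$, then
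\begin{equation}\label{eq:inner}
\langle\mathbf x,\mathbf y\rangle\to\E[xy],\qquad\langle S\mathbf x,\mathbf y\rangle\to0 ,
\end{equation}
the latter because the two species have the same limit.

The next lemma is a form of state evolution. We prove it for our block matrix by the Gaussian conditioning method of~\cite{Bol,BM}.

\begin{lemma}\label{lem:se}
Fix Lipschitz functions $\Phi_0,\dots,\Phi_m$, and define vectors coordinatewise by
\[
\bv_l=\Phi_l(\alpha(0),h,W\bv_0,\dots,W\bv_{l-1}).
\]
There is a tower whose span contains the variables $v_l=\Phi_l(\alpha_*,h_*,\cW v_0,\dots,\cW v_{l-1})$, such that $(\alpha(0),h,(\bv_l,W\bv_l)_{l\le m})$ converges to $(\alpha_*,h_*,(v_l,\cW v_l)_{l\le m})$.
\end{lemma}

\begin{proof}
Give $J_A,J_B$ independent $\mathcal N(0,2/n)$ diagonal entries, so that their laws are orthogonally invariant. This changes $W$ by $o(1)$ in operator norm, and so changes each of our vectors by $o(1)$.

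We expose $W$ through queries $\be_1,\be_2,\dots$. The answer to $\be_j$ is the pair $(W\be_j,W^\top\be_j)$. Each query is determined by the \emph{history}, which consists of $\alpha(0)$, $h$ and the earlier answers. The inductive hypothesis is that after $k$ queries there is a tower of height $k$ for which, jointly with $(\alpha(0),h)$ and over all $j\le k$,
\begin{equation}\label{eq:ih}
(\be_j,\ W\be_j,\ W^\top\be_j)\quad\text{converges to}\quad
\bigl(e_j,\ \cW e_j,\ \kappa\tau\gamma_j+\kappa\sqrt{1-\tau^2}\,\gamma_j'+d_j\bigr).
\end{equation}
Here the $\gamma_j'$ are further standard Gaussians, independent of each other and of the tower, and $d_j$ lies in the span of $e_1,\dots,e_{j-1}$. We also assume that each $v_l$ treated so far lies in the span of the tower, and that $\bv_l=\sum_j\E[v_le_j]\be_j+o(1)$.

Substitute these linear combinations into the next function $\Phi$. Up to $o(1)$, the next vector $\bv$ is then determined by the history, and it converges jointly to an $\cF_k$-measurable variable $v$. If $v$ is in the span of the tower, the hypothesis persists with no new query.

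Otherwise let $e$ be the normalized component of $v$ orthogonal to $e_1,\dots,e_k$. Let $\Pi$ be the orthogonal projection onto the span of the vectors $\be_j,S\be_j$ for $j\le k$. By~\eqref{eq:inner} these $2k$ vectors are asymptotically orthonormal, and a constant multiple $\be$ of $(I-\Pi)\bv$ converges to $e$. We query $\be$.

The projection $\Pi$ is block diagonal. Since $W^\top=SWS$, the answers so far are equivalent to knowledge of $W\Pi$ and $\Pi W$. Conditionally on the history, $(I-\Pi)W(I-\Pi)$ therefore has the law of $(I-\Pi)\widetilde W(I-\Pi)$, with $\widetilde W$ an independent copy of $W$. So we may write
\[
W\be=\Pi W\be+(I-\Pi)\widetilde W\be,\qquad
W^\top\be=\Pi W^\top\be+(I-\Pi)\widetilde W^\top\be .
\]

Consider the last terms first. Write $\be=(\be^A,\be^B)$; both halves have Euclidean length $(1+o(1))\sqrt n$. The four vectors $\widetilde J_A\be^A$, $\widetilde M\be^B$, $\widetilde J_B\be^B$, $\widetilde M^\top\be^A$ are, up to $o(1)$, independent standard Gaussian vectors. This is seen by rotating $\be^A$ and $\be^B$ onto coordinate axes. As $\Pi$ has bounded rank and is independent of $\widetilde W$, the factor $I-\Pi$ contributes only $o(1)$. In each species the two last terms thus converge to $(\sigma g+g',\sigma g-g')$, with $g,g'$ fresh independent standard Gaussians. This pair has variances $\kappa^2$ and correlation $\tau$. We write it as $(\kappa\gamma_{k+1},\ \kappa\tau\gamma_{k+1}+\kappa\sqrt{1-\tau^2}\,\gamma'_{k+1})$.

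For the first terms, we have
\[
\Pi W\be=\sum_{j\le k}\langle W^\top\be_j,\be\rangle\,\be_j+\sum_{j\le k}\langle SW\be_j,\be\rangle\,S\be_j+o(1).
\]
The second sum vanishes in the limit by~\eqref{eq:inner}. The coefficients in the first tend to $\kappa\tau\E[e\gamma_j]$, because $e$ is independent of $\gamma_j'$ and orthogonal to $d_j$. In the same way $\Pi W^\top\be$ converges to $d_{k+1}:=\sum_{j\le k}\E[e\,\cW e_j]e_j$. This proves~\eqref{eq:ih} for $k+1$, with $e_{k+1}=e$.
\end{proof}

We apply the lemma to continuous time by discretizing, as in~\cite{CCM}. For $\Delta>0$, let $\alpha^\Delta$ solve~\eqref{eq:alpha} from the same initial state, with $F$ held at $F(\bv_l)$ during $[l\Delta,(l+1)\Delta)$, where $\bv_l=\tanh\alpha^\Delta(l\Delta)$. Since $\sinh$ is increasing, the time-$\Delta$ solution of the scalar equation $\dot a=f-\mu\sinh2a$ is a Lipschitz function of $(a(0),f)$. Hence the $\bv_l$ have the form required by Lemma~\ref{lem:se}. The vector $\tanh\alpha^\Delta$ moves at speed at most $\Lambda+2\mu$, so monotonicity of $\sinh$ also gives
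\[
\tfrac d{dt}\|\alpha-\alpha^\Delta\|\le\Lambda\bigl(\|\alpha-\alpha^\Delta\|+(\Lambda+2\mu)\Delta\bigr).
\]
Consequently, for each $t_1$,
\begin{equation}\label{eq:euler}
\sup_{t\le t_1}\|\alpha(t)-\alpha^\Delta(t)\|\le(\Lambda+2\mu)e^{\Lambda t_1}\Delta .
\end{equation}

\subsection{Selection cannot balance on a positive fraction of genes}\label{sec:static}

Consider all laws of pairs $(v,\cW v+h_*)$, where $v$ lies in the span of a tower and $|v|\le1$. The height of the tower and the distribution $\nu$ are arbitrary. Let $\cC$ be the weak closure of this set of laws. Second moments are uniformly bounded, so $\cC$ is compact. It depends only on $\sigma$ and $\lambda$. The following lemma is the heart of the proof.

\begin{lemma}\label{lem:static}
Let $\sigma>0$, and let $(v,f)$ have a law in $\cC$. If $(1-|v|)f=0$ almost surely, then $\Pr[f=0]=0$.
\end{lemma}

\begin{proof}
Let $\phi=\Pr[f=0]$. If $v=0$ almost surely, then $\|v\|$ and $\|\cW v\|$ tend to $0$ along the approximating towers. In that case $f\sim\mathcal N(0,\lambda^2)$ and $\phi=0$. So assume $\|v\|>0$.

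\smallskip\noindent\emph{Step 1: isolating the last adjustment.}
A \emph{splitting} of a pair $(v,f)$ at scale $s\in(0,1]$ is a representation, on some probability space,
\begin{equation}\label{eq:split}
v=v'+sw,\qquad f=f'+\kappa s\,(G+\tau r),
\end{equation}
together with a further variable $G'$, such that
\begin{enumerate}[label=(\alph*)]
\item $G$ and $G'$ are standard Gaussians, each independent of $(v',f')$;
\item $\|w\|\le1$ and $\|r\|\le|\E[wG']|$.
\end{enumerate}
For laws in $\cC$ all these variables have bounded second moments, so any sequence of splittings has a subsequence converging in law. Properties (a) and (b) pass to the limit. For (b), the norms are lower semicontinuous, and $\E[wG']$ converges because $wG'$ is bounded in $L^{3/2}$.

In a tower, let $s_k^2=\sum_{j>k}\E[ve_j]^2$. The sequence $s_k$ decreases from $\|v\|$ to $0$. Given $0<\rho<\|v\|$, choose $k$ with $s_k>\rho\ge s_{k+1}$. Put $s=s_k$ and
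\[
G=\frac1s\sum_{j>k}\E[ve_j]\gamma_j,\qquad
w=\frac1s\sum_{j>k+1}\E[ve_j]e_j,\qquad
r=\frac1s\sum_{j>k+1}\E[v\gamma_j]e_j .
\]
By~\eqref{eq:W}, the variables $v',f'$ defined by~\eqref{eq:split} are $\cF_k$-measurable, since $e_{k+1}$ is. In particular $\E[v\gamma_j]=s\E[w\gamma_j]$ for $j>k+1$. It follows that $\|r\|=\E[wG']$ for
\[
G'=\|r\|^{-1}\sum_{j>k+1}\E[w\gamma_j]\gamma_j .
\]
(If $r=0$, take $G'=G$.) This is a splitting, and $\|w\|=s_{k+1}/s\le\rho/s$.

Now pass to the limit along the towers approximating our law. For every $\rho\in(0,\|v\|)$ we obtain a splitting of $(v,f)$ itself, with $s\ge\rho$ and $\|w\|\le\rho/s$.

Let $\rho\to0$ along a sequence on which $s$ converges. If the limit of $s$ is positive, a limiting splitting has $w=r=0$. Then $f=f'+\kappa sG$ has a density, and $\phi=0$. It remains to treat the case $s\to0$.

\smallskip\noindent\emph{Step 2: magnifying it.}
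For each of these splittings put
\[
\xi=\frac{f'}{\kappa s},\qquad \zeta=\frac{\sgn v'-v'}{s},
\]
and regard both as elements of the compact space $[-\infty,\infty]$. Pass to a subsequence along which all variables, including $\xi$ and $\zeta$, converge jointly in law. In the limit $f'=f$, so each of $G,G'$ is independent of $(f,\xi,\zeta)$. We claim that in the limit, almost surely,
\begin{equation}\label{eq:blow}
\tau r=-\xi-G\ \text{ on }\{f=0\},\qquad w=\zeta\ \text{ on }\{f\ne0\}.
\end{equation}
For the first identity, the closed event $\{f=0,\ \xi=-G-\tau r\}$ has probability $\phi$ in every splitting. So it has probability at least $\phi$ in the limit. The law of $f$ is the same throughout, so this event fills $\{f=0\}$. For the second identity, suppose that $f\ne0$ and $s|w|<1$ in a splitting. Then $v=\pm1$ by hypothesis, so $\sgn v'=v$ and $w=\zeta$. The closed event $\{f=0\}\cup\{w=\zeta\}$ thus has probability at least $1-s^2$, and hence probability one in the limit.

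By the first identity in~\eqref{eq:blow} and independence,
\[
\tau^2\|r\|^2\ge\E\bigl[\one_{f=0}(\xi+G)^2\bigr]=\E\bigl[\one_{f=0}(\xi^2+1)\bigr]\ge\phi .
\]
By the second, $\one_{f\ne0}\,w=\one_{f\ne0}\,\zeta$ is integrable and independent of $G'$. Therefore
\[
\|r\|\le|\E[wG']|=\bigl|\E[\one_{f=0}\,wG']\bigr|\le\|w\|\,\|\one_{f=0}\,G'\|\le\sqrt\phi .
\]
Together these give $\phi\le\tau^2\phi$. Since $|\tau|<1$, we conclude that $\phi=0$.
\end{proof}

We now transfer the lemma to trajectories. For a bounded interval $I$, let $\bar z(I)$ and $\bar F(I)$ be the averages of $z(t)$ and $F(z(t))$ over $I$. Define the Lipschitz functions
\[
D(v,f)=(1-|v|)\min\{1,|f|\},\qquad\chi_\eta(f)=\max\{0,1-|f|/\eta\}.
\]

\begin{corollary}\label{cor:static}
Let $\sigma,\varepsilon>0$. There is an $\eta=\eta(\sigma,\lambda,\varepsilon)\in(0,1)$ such that for each fixed $I$, $\mu$ and $\nu$, w.h.p.
\[
\avg_i\chi_\eta(\bar F_i(I))\le2\varepsilon+\eta^{-1}\avg_iD(\bar z_i(I),\bar F_i(I)).
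\]
\end{corollary}

\begin{proof}
We first show that, for some $\eta$, every law in $\cC$ satisfies $\E\chi_\eta(f)\le\varepsilon+\eta^{-1}\E D(v,f)$. If not, then along a sequence $\eta\to0$ there are laws with $\E D\le\eta$ and $\Pr[|f|\le\eta]\ge\varepsilon$. A weak limit has $D=0$ almost surely and $\Pr[f=0]\ge\varepsilon$, contradicting Lemma~\ref{lem:static}.

By~\eqref{eq:euler}, $\bar z(I)$ is within $O(\Delta)$ of a fixed convex combination $\bv$ of the $\bv_l$, uniformly in $n$. Hence $\bar F(I)=W\bar z(I)+h$ is within $O(\Delta)$ of $W\bv+h$. By Lemma~\ref{lem:se}, the pair $(\bv,W\bv+h)$ converges to a law in $\cC$. Taking $\Delta$ small and then $n\to\infty$ proves the claim.
\end{proof}

\subsection{Choosing a time scale}\label{sec:window}

The next lemma is deterministic. Given $\theta\in(0,1)$, call gene $i$ \emph{active} in an interval $I$ if $|\alpha_i(t)|\le1/\theta$ for some $t\in I$.

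\begin{lemma}\label{lem:window}
There are $T,\mu_0>0$ and a finite set of lengths dividing $T$, depending only on $\theta$ and $\Lambda$, with the following property. Take any $t_0\ge0$ and any solution of~\eqref{eq:alpha} with $\|F\|\le\Lambda$ and $\mu\le\mu_0$. For one of these lengths $\ell$, if $i$ is a uniformly random gene and $I$ is a uniformly random block in the partition of $[t_0,t_0+T]$ into blocks of length $\ell$, then
\begin{equation}\label{eq:window}
\Pr\bigl[\,i\text{ is active in }I\text{ and }|\bar F_i(I)|>2\theta\,\bigr]\le\theta .
\end{equation}
\end{lemma}

\begin{proof}
Let $Q\ge1/\theta$ and $m$ be integers to be chosen. Put $R=Q^{2/3}$ and $T=Q^{m+1}$, and define $\mu_0$ by $\mu_0\sinh(4RT)=\theta/2$.

Choose a gene $i$ and a time $t\in[t_0,t_0+T]$ uniformly. Let $f_j$ be the average of $F_i$ over the block of length $Q^j$ containing $t$. The partitions are nested, so the differences $f_j-f_{j+1}$ are orthogonal, and their squared norms sum to at most $\Lambda^2$. Hence $\|f_j-f_{j+1}\|^2\le\Lambda^2/m$ for some $j\in\{1,\dots,m\}$. Take $\ell=Q^j$, and call each interval of the next coarser partition a \emph{run}. A run consists of $Q$ blocks.

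Call a gene and a run a \emph{regular pair} if, on each block of the run, the average of $F_i$ is within $\theta/2$ of its average on the run, and the average of $|F_i|$ is at most $R$. By Chebyshev's inequality and a union bound over the $Q$ blocks, the fraction of irregular pairs is at most
\[
\frac{4Q\Lambda^2}{\theta^2m}+\frac{Q\Lambda^2}{R^2}.
\]

Consider a regular pair in which some block has $\bar F_i>2\theta$; the case $\bar F_i<-2\theta$ is symmetric. Then every block of the run has $\bar F_i>\theta$. Let $I_0$ be the first block of the run in which $i$ is active, if there is one. We have $\frac d{dt}|\alpha_i|\le|F_i|$ and $1/\theta\le\ell$. So $|\alpha_i|\le(R+1)\ell$ at the end of $I_0$, and $|\alpha_i|\le2RT$ for the rest of the run. During that time the mutation term in~\eqref{eq:alpha} is at most $\theta/2$ in absolute value.

Thus $\alpha_i$ gains at least $\theta\ell/2$ across each later block, and within a block it falls at most $(R+1)\ell$ below its starting value. Throughout the $b$th block after $I_0$,
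\[
\alpha_i\ge(b-1)\theta\ell/2-2(R+1)\ell ,
\]
which exceeds $\ell\ge1/\theta$ once $b-1>(4R+6)/\theta$. So $i$ is active in at most $12R/\theta$ of the $Q$ blocks. Altogether the probability in~\eqref{eq:window} is at most
\[
\frac{4Q\Lambda^2}{\theta^2m}+\Bigl(\Lambda^2+\frac{12}\theta\Bigr)Q^{-1/3}.
\]
This is at most $\theta$ if we choose first $Q$ and then $m$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $\varepsilon<1$, and take $\eta$ from Corollary~\ref{cor:static}. Choose $\theta\le\varepsilon\eta/4$ with $\psi(1/\theta)\le\varepsilon$, and take $T,\mu_0$ from Lemma~\ref{lem:window}. Only finitely many blocks can arise in that lemma, so w.h.p.\ the corollary holds for all of them at once. Fix such a realization, and let $(i,I)$ be random as in the lemma.

If $i$ is not active in $I$, then $1-|\bar z_i(I)|\le1-\tanh(1/\theta)\le\theta$. If it is active, then $|\bar F_i(I)|\le2\theta$ outside an event of probability $\theta$. Hence $\E D(\bar z_i(I),\bar F_i(I))\le4\theta$, and the corollary gives $\E\chi_\eta(\bar F_i(I))\le3\varepsilon$. Since $\chi_\eta\ge\frac12$ on $[-2\theta,2\theta]$,
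\[
\Pr[i\text{ is active in }I]\le\Pr\bigl[|\bar F_i(I)|\le2\theta\bigr]+\theta\le7\varepsilon .
\]
A gene that is not active has entropy at most $\psi(1/\theta)\le\varepsilon$ throughout $I$. So the average of $\cH$ over $[t_0,t_0+T]$ is at most $8\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/8$ completes the proof.
\end{proof}

\subsection{The dynamics with strong epistasis}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Here $\tau\ge0$ and $\mu=0$. Take $\Delta=t/m$. By Lemma~\ref{lem:se}, the vectors $\alpha^\Delta(l\Delta)$ converge to variables $a_l$ with
\[
a_0=\alpha_*,\qquad a_{l+1}=a_l+\Delta(h_*+\cW v_l),\qquad v_l=\tanh a_l .
\]
Let $g_l=\sum_j\E[v_le_j]\gamma_j$. We show by induction that $a_l$ can be written as a smooth Lipschitz function of $(\alpha_*,h_*,g_0,\dots,g_{l-1})$, nondecreasing in each argument, with $\partial a_l/\partial h_*\ge l\Delta$.

Assume this up to $l$, and set $R_{lk}=\E[\partial v_l/\partial g_k]\ge0$. Gaussian integration by parts gives $\E[v_l\gamma_j]=\sum_{k<l}R_{lk}\E[v_ke_j]$. So by~\eqref{eq:W},
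\[
\cW v_l=\kappa g_l+\kappa\tau\sum_{k<l}R_{lk}v_k .
\]
All coefficients are nonnegative, which proves the claim for $l+1$.

The variable $h_*$ is independent of $\alpha_*$ and the $g_k$. Hence $a_m$ has a density bounded by $1/(\sqrt{2\pi}\lambda t)$, and
\[
\E\psi(a_m)\le\frac{\pi^2}{6\sqrt{2\pi}\,\lambda t}<\frac{2}{3\lambda t}.
\]
Take $m$ large, use~\eqref{eq:euler}, and let $n\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:eq}}\label{sec:eq}

Assume~\eqref{eq:norm} and the conclusions of Lemma~\ref{lem:corner}. Part~(i) is immediate from that lemma.

For part~(ii), if $\sigma=0$ then $u$ is affine in each of $z^A$ and $z^B$, and the minimax theorem shows that the gap is zero. Let $\sigma>0$ and suppose that the gap is zero. Then $u$ has a saddle point $z^*$, which is in particular a Nash equilibrium. By Lemma~\ref{lem:corner}, at least $c_1N$ of its coordinates lie in $(-1,1)$. For large $n$, two of these belong to the same species. As a function of these two coordinates, $u$ has an interior extremum at $z^*$. But its Hessian in them has zero diagonal and, almost surely, a nonzero off-diagonal entry. It is therefore indefinite, a contradiction.

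For part~(iii), suppose that $\|z-x\|\le c$ throughout $[t,Kt]$ for some corner $x$. Since $\|\alpha(t)\|\le(\Lambda+1)t$, integrating~\eqref{eq:alpha} gives
\[
\frac{\alpha(Kt)}{(K-1)t}=F(x)+d,\qquad\|d\|\le\Lambda c+\frac{\Lambda+1}{K-1}.
\]
If $x_i\alpha_i(Kt)\ge0$, then $(x_iF_i(x))^-\le|d_i|$. The remaining genes have $|z_i(Kt)-x_i|\ge1$, so they form a fraction at most $c^2$. By Lemma~\ref{lem:corner} and the Cauchy--Schwarz inequality,
\[
c_0\le\avg_i(x_iF_i(x))^-\le\|d\|+\Lambda c\le2\Lambda c+\frac{\Lambda+1}{K-1}.
\]
This is false for $c=c_0/(4\Lambda)$ and $K$ large. \hfill\qed

\section{Proof of Theorem~\ref{thm:gap}}\label{sec:gap}

In our notation, the example of~\cite{RSS} is
\[
u_0=\tfrac14\bigl[(x_1+x_2)(y_1+y_2)+x_1x_2-y_1y_2\bigr],\qquad|u_0|\le1 .
\]
It is proved in~\cite[Theorem~1 and Section~3]{RSS} that $u_0$ has no pure Nash equilibrium, and that its total entropy has limit inferior zero from almost every interior initial state. We add two genes to each species and set
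\[
u=x_3y_3\,u_0+2u_1,\qquad u_1=x_3x_4(y_3+y_4)-(x_3+x_4)y_3y_4 .
\]
In this section $x_i,y_i$ also denote mean allele values. Species $A$ can force $u=0$ by choosing $x_3=x_4=0$, and $B$ can do so by choosing $y_3=y_4=0$. So there is no duality gap.

At a corner, the partial derivatives of $u_1$ in the four new genes are odd integers. As $|u_0|\le1$, they determine the signs of the corresponding derivatives of $u$. At a pure equilibrium, the incentives of genes $x_3,x_4$ therefore require
\[
y_3\ne y_4\ \Rightarrow\ x_3=x_4=1,\qquad y_3=y_4=1\ \Rightarrow\ x_3=x_4,\qquad y_3=y_4=-1\ \Rightarrow\ x_3\ne x_4 .
\]
Since $u_1$ is antisymmetric in the two species, the same implications hold with $x$ and $y$ exchanged. The only common solution is $x_3=x_4=y_3=y_4=1$. There the other genes play $u_0$, so $u$ has no pure equilibrium.

Finally, start with $x_3,x_4,y_3,y_4\in(0.9,1)$. In this region the selection $F_i$ on each of these four genes is at least $2(0.9\cdot1.8-1)-1>0$. So they increase to $1$, and their entropy tends to zero. The other four genes follow a trajectory of $u_0$, with its speed multiplied by $x_3y_3\in(0.81,1)$. For almost every such initial state, the total entropy thus has limit inferior zero. \hfill\qed

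\section{Discussion}\label{sec:disc}

\begin{enumerate}
\item The constants $T$ and $\mu_0$ in Theorem~\ref{thm:main}(ii) must depend on $\sigma$. In~\eqref{eq:V}, take $z^*$ to be an equilibrium of the game with its epistasis deleted. Then w.h.p.\ $\dot V\le\mu(1-V)+5\sigma$. So $\cH$ has a lower bound independent of $\sigma$ up to time $1/\sigma$, and for all time if $\mu\ge\sigma$. For $0<\sigma<1$ our proof gives no explicit rate, and it controls only time averages. We do not know whether a pointwise bound of order $1/t$ holds in this range.

\item That the species are evenly matched is used in~\eqref{eq:inner}. The genes of both species follow the same rule and have the same statistics, so the dynamics cannot exploit the identity $W^\top=SWS$. Symmetry is also an obstacle to equilibrium computation in worst-case team games~\cite{APSY}; see~\cite{BCCH} for hardness without symmetry. Our argument does not cover species of different sizes or with different strengths of epistasis.

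\item That interactions are pairwise is used in the identity $\bar F=W\bar z+h$. With interactions of higher order, the average selection also depends on correlations over time, and a different argument seems necessary.

\item For small $\varepsilon$, Theorem~\ref{thm:main}(ii) implies that most genes carry an allele rarer than any prescribed threshold within a time independent of $n$. This suggests that a population of given size would lose most of its variation on that time scale. In the deterministic model, the behavior as $t\to\infty$ for fixed large $n$ remains open.
\end{enumerate}

\begin{thebibliography}{99}\small

\bibitem{AL} E.~Akin and V.~Losert. Evolutionary dynamics of zero-sum games. \emph{J. Math. Biol.} 20, 1984.

\bibitem{APSY} I.~Anagnostides, I.~Panageas, T.~Sandholm and J.~Yan. The complexity of symmetric equilibria in min-max optimization and team zero-sum games. arXiv:2502.08519, 2025.

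\bibitem{AB} T.~Arnoulx de Pirey and G.~Bunin. Aging by near-extinctions in many-variable interacting populations. \emph{Phys. Rev. Lett.} 130, 2023. arXiv:2206.15229.

\bibitem{BM} M.~Bayati and A.~Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inform. Theory} 57, 2011.

\bibitem{BCCH} M.~Bernasconi, M.~Castiglioni, A.~Celli and A.~Hollender. The complexity of min-max optimization for quadratic polynomials. arXiv:2606.17000, 2026.

\bibitem{Bol} E.~Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.} 325, 2014.

\bibitem{BL} H.~J.~Brascamp and E.~H.~Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22, 1976.

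\bibitem{CCM} M.~Celentano, C.~Cheng and A.~Montanari. The high-dimensional asymptotics of first order methods with random data. arXiv:2112.07572.

\bibitem{CLPV} E.~Chastain, A.~Livnat, C.~Papadimitriou and U.~Vazirani. Algorithms, games, and evolution. \emph{Proc. Natl. Acad. Sci. USA} 111, 2014.

\bibitem{CT} T.~Chawanya and K.~Tokita. Large-dimensional replicator equations with antisymmetric random interactions. \emph{J. Phys. Soc. Japan} 71, 2002.

\bibitem{GRY} H.~Gutfreund, J.~D.~Reger and A.~P.~Young. The nature of attractors in an asymmetric spin glass with deterministic dynamics. \emph{J. Phys. A} 21, 1988.

\bibitem{MPP} R.~Mehta, I.~Panageas and G.~Piliouras. Natural selection as an inhibitor of genetic diversity: multiplicative weights updates algorithm and a conjecture of haploid genetics. \emph{Proc. ITCS}, 2015.

\bibitem{OD} M.~Opper and S.~Diederich. Phase transition and $1/f$ noise in a game dynamical model. \emph{Phys. Rev. Lett.} 69, 1992.

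\bibitem{PAF} M.~T.~Pearce, A.~Agarwala and D.~S.~Fisher. Stabilization of extensive fine-scale diversity by ecologically driven spatiotemporal chaos. \emph{Proc. Natl. Acad. Sci. USA} 117, 2020.

\bibitem{PS} G.~Piliouras and L.~J.~Schulman. Learning dynamics and the co-evolution of competing sexual species. \emph{Proc. ITCS}, 2018.

\bibitem{RSS} Y.~Rabani, L.~J.~Schulman and A.~Sinclair. Diversity in evolutionary dynamics. arXiv:2406.03938, 2024.

\bibitem{SV} L.~J.~Schulman and U.~V.~Vazirani. The duality gap for two-team zero-sum games. \emph{Games Econom. Behav.} 115, 2019.

\end{thebibliography}

\end{document}
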